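# A Sharp Existence Threshold for Dirichlet Boundary Control Problems with Critical Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heat equation with Lipschitz nonlinearity on a smooth bounded domain, controlled by square integrable Dirichlet data $\gamma$ at the cost $\frac12|\gamma|^2$. Gozzi and Tessitore treat terminal costs that are bounded below and Lipschitz on bounded sets for the norm $|A^{-\alpha}\cdot|$, where $-A$ is the Dirichlet Laplacian and $\alpha>\frac14$. We study the endpoint $\alpha=\frac14$. Optimal controls exist if the terminal cost is also semiconvex with constant at most $1$. For every $\kappa>1$ and every ball of initial states, we give a bounded terminal cost with $\kappa$–Lipschitz gradient for which no state in the ball has an optimal control. The threshold is the same for all domains and dimensions. It comes from a sharp inequality for the final state, which holds with constant $1$ up to a critical horizon, and for all horizons on mean convex domains.

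**Key words:** Dirichlet boundary control, nonexistence of optimal controls, best constants, mean convexity, Hankel operators

**AMS Subject Classifications:** 49J20, 49K20, 35K20, 47B35

## 1 Introduction

We are concerned with the existence of minimizers for

$$J(t_0,x_0;\gamma)=\int_{t_0}^T\Big[\tfrac12|\gamma(t)|^2+\ell(t,x(t))\Big]dt+\phi(x(T)),\tag{1.1}$$

where $\gamma\in L^2(t_0,T;U)$ and $x$ is the mild solution of

$$\begin{cases}\partial_tx-\Delta x+F(x)=0&\text{in }(t_0,T)\times\Omega\\ x=\gamma&\text{on }(t_0,T)\times\partial\Omega\\ x(t_0)=x_0.\end{cases}\tag{1.2}$$

Here $\Omega\subset\mathbb R^n$ is a smooth bounded domain, $X=L^2(\Omega)$, $U=L^2(\partial\Omega)$, the map $F:X\to X$ is Lipschitz, and $\ell\ge0$ grows at most quadratically. The precise assumptions are listed in (2.1). We write $A=-\Delta$ with Dirichlet conditions and $v(t_0,x_0)=\inf_\gamma J(t_0,x_0;\gamma)$.

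The final state $x(T)$ need not belong to $X$. Gozzi and Tessitore [5] therefore require $\phi$ to be bounded below and Lipschitz on bounded sets for the norm $|A^{\frac12-\beta}\cdot|$, with $\beta>\frac34$. Without any convexity in the state, they obtain the existence of an optimal control $\bar\gamma$, the continuity of $v$ up to time $T$, and the bound

$$|\bar\gamma(t)|\le C\,(T-t)^{-\frac12+\varepsilon}\tag{1.3}$$

for some $\varepsilon>0$. Their optimality conditions rest on these facts. Our purpose is to find what remains of them at $\beta=\frac34$, that is, for terminal costs on the completion $Y$ of $X$ under

$$|y|_Y=|A^{-1/4}y|.$$

This is the smallest space of the scale that contains all final states.

The linear quadratic theory of (1.2) is presented in [7], and dynamic programming for nonlinear boundary control is developed in [3] and [4]. Optimal controls of semilinear problems need not be unique, see [12]. For the regularity of the state we refer to [9], [14] and the recent account [13]. The boundedness of the map $\gamma\mapsto x(T)\in Y$ for the linear equation belongs to that theory. At the endpoint, however, this map is not compact, and the size of its norm matters. To our knowledge, neither this norm nor its effect on existence has been determined before.

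Call $\phi$ *$\kappa$–semiconvex* if $\phi+\frac\kappa2|\cdot|_Y^2$ is convex. We prove that existence has the threshold $\kappa=1$, whatever $\Omega$, $T$, $F$ and $\ell$ are. If $\phi$ satisfies (2.1) and is $1$–semiconvex, then optimal controls exist and $v$ attains its terminal datum (Theorem 4.1). If $\kappa>1$ and $R>0$, then for all large $r$ the cost

$$\phi(y)=\kappa\cos\big(\operatorname{dist}_Y(y,\{x\in X:|x|\le r\})\big),$$

whose gradient is $\kappa$–Lipschitz, admits no optimal control for any $t_0<T$ and any $|x_0|\le R$ (Theorem 5.1). We compute $v$ on this set and find that it jumps at $t=T$.

The number $1$ is the best constant in the inequality

$$\int_0^\tau\!\!\int_{\partial\Omega}|\partial_\nu e^{-tA}u|^2\le|A^{1/4}u|^2,\qquad u\in D(A^{1/4}).\tag{1.4}$$

Theorem 3.1 shows that (1.4) holds exactly for $\tau\le\tau^*$, where $\tau^*\in(0,\infty]$ depends on $\Omega$. One has $\tau^*=\infty$ on every mean convex domain, while $\tau^*$ is small for a disc with a small hole. The same horizon decides uniqueness of optimal controls for $1$–semiconvex costs when $F=0$ and $\ell$ is convex (Proposition 4.2).

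Finally, (1.3) survives with $\varepsilon=0$ and no more. For $F=\ell=0$, horizons up to $\tau^*$, and the single analytic cost $\cos|y|_Y$, every blow-up exponent in $(0,\frac12)$ occurs as the initial state runs through a segment (Theorem 6.2).

The proof of (1.4) compares a Hankel operator with the Carleman operator, whose kernel is $1/(t+s)$, see [6] and [15]. The main observation is that Schur's test with the weight $t^{-1/2}$ produces exactly the boundary heat flux of the constant initial temperature $1$. The maximum principle then brings in the geometry. The dichotomy in Theorem 3.1 is modelled on the one found for Hardy's inequality by Marcus, Mizel and Pinchover [11] and by Brezis and Marcus [2]. We also borrow from that subject the use of sums of two powers as barriers. In §5 we use a variant of the truncation of controls in [5, Proposition 2.5], which is credited there to Cannarsa and Tessitore.

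Section 2 collects the assumptions and the estimates on the state and on the heat flux. Section 3 determines the best constant. Existence is proved in §4 and nonexistence in §5. Blow-up rates are the subject of §6.

## 2 Preliminaries

Throughout, $\Omega$ is bounded and connected with $C^\infty$ boundary. It is *mean convex* if the mean curvature of $\partial\Omega$ is nonnegative, with the sign for which balls are mean convex. If $n=1$, then $\partial\Omega$ carries the counting measure and $\Omega$ counts as mean convex.

The norms of $X$ and $U$ are denoted by $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm in time of a function with values in either space. For $0<\tau<\infty$ we set $H_\tau=L^2(0,\tau;U)$. Its elements are regarded as functions on $(0,\tau)\times\partial\Omega$ and are extended by zero. The inclusion $X\subset Y$ is compact. We assume

$$\begin{array}{ll}(i)&F:X\to X\text{ is Lipschitz continuous;}\\ (ii)&\ell\in C([0,T]\times X),\quad\ell\ge0,\\ &|\ell(t,x)-\ell(t,y)|\le C_\ell(1+|x|+|y|)|x-y|;\\ (iii)&\phi:Y\to\mathbb R\text{ is bounded below and Lipschitz on bounded sets.}\end{array}\tag{2.1}$$

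**Remark 2.1** These are the assumptions of [5, §2] for a running cost of the form (1.1), with $\beta=\frac34$ in the condition on $\phi$. If the control cost is $\frac\lambda2|\gamma|^2$, division of $J$ by $\lambda$ turns the threshold $1$ into $\lambda$.

Let $Nu=-\partial_\nu u$ be the inward normal derivative and $\mathbf D$ the harmonic extension. By Green's formula,

$$E(t):=(Ne^{-tA})^*=Ae^{-tA}\mathbf D\in\mathcal L(U;X),\qquad t>0.$$

The trace inequality $|Nu|^2\le C|A^{1/2}u|\,|Au|$ and the spectral theorem give

$$\|E(t)\|_{\mathcal L(U;X)}\le Ct^{-3/4},\qquad\|E(t)\|_{\mathcal L(U;Y)}\le Ct^{-1/2}.\tag{2.2}$$

Set $k(t)=E(t/2)^*A^{-1/2}E(t/2)$, so that $\|k(t)\|\le C/t$, and define

$$\Gamma g=\int_0^\tau E(s)g(s)\,ds,\qquad Kg(t)=\int_0^\tau k(t+s)g(s)\,ds\quad(0<t<\tau).$$

By Hilbert's inequality [6], $K$ is bounded on $H_\tau$, uniformly in $\tau$. If $g$ vanishes near $0$, then

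$$|\Gamma g|_Y^2=\langle Kg,g\rangle.$$

Hence $\Gamma$ extends to a bounded operator $H_\tau\to Y$, with $K=\Gamma^*\Gamma$ and $\Gamma^*y(t)=Ne^{-tA}A^{-1/2}y$. We put

$$\mu(\tau)=\|K\|=\sup\{|\Gamma g|_Y^2:\ g\in H_\tau,\ \|g\|_2=1\}.\tag{2.3}$$

By duality,

$$\mu(\tau)=\sup\Big\{\int_0^\tau|Ne^{-tA}u|^2dt:\ |A^{1/4}u|=1\Big\}.\tag{2.4}$$

The mild solution of (1.2) is $x=z+y$, where

$$y(t)=\int_{t_0}^tE(t-s)\gamma(s)\,ds,\qquad z(t)=e^{-(t-t_0)A}x_0-\int_{t_0}^te^{-(t-s)A}F(z(s)+y(s))\,ds.$$

By (2.2), $y\in L^2(t_0,T;X)$. The second equation then has a unique solution $z\in C([t_0,T];X)$. With $\hat\gamma(s)=\gamma(T-s)$, an element of $H_{T-t_0}$, the final state is

$$x(T)=z(T)+\Gamma\hat\gamma\in Y.\tag{2.5}$$

**Proposition 2.2** *Assume (2.1)-(i). The following hold with $C$ depending only on $\Omega$, $T$ and $F$.*

*(i) Two controls $\gamma_1,\gamma_2$ with the same initial point satisfy*

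$$|x_1(t)-x_2(t)|\le C\int_{t_0}^t\frac{|\gamma_1(s)-\gamma_2(s)|}{(t-s)^{3/4}}\,ds\quad\text{a.e.},\qquad|z_1(T)-z_2(T)|\le C\|\gamma_1-\gamma_2\|_1.$$

*(ii) If $\gamma\in L^6(t_0,T;U)$, then $x(T)\in X$ and $\|x\|_\infty+|x(T)|\le C(1+|x_0|+\|\gamma\|_6)$.*

*(iii) If the initial point is fixed and $\gamma_j\rightharpoonup\gamma$ in $L^2$, then $x_j\to x$ in $L^2(t_0,T;X)$ and $z_j(T)\to z(T)$ in $X$.*

**Proof:** Gronwall's inequality yields

$$|z(t)|\le C(1+|x_0|+\|y\|_1),\qquad|z_1(t)-z_2(t)|\le C\int_{t_0}^t|y_1-y_2|\,ds.$$

Together with (2.2) and $t^{-3/4}\in L^{6/5}(0,T)$, this proves (i) and (ii).

For (iii) it is enough that $\gamma\mapsto y$ be compact in $L^2$. The function $E$ is norm continuous and integrable on $(0,T)$, and its values are compact operators. It is therefore an $L^1$ limit of step functions with values of finite rank. Convolution with such a step function is compact. ∎

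We next consider the kernel of $k$ and the heat flux

$$h(t,\xi)=(Ne^{-tA}1)(\xi),\qquad t>0,\ \xi\in\partial\Omega.$$

The function $h$ is smooth, and it decreases to $0$ in $t$. On a half line it equals $h_0(t)=(\pi t)^{-1/2}$. Comparison with the half line is classical in the study of heat content, see [1]. We use two known facts:

- $\|\nabla e^{-tA}f\|_{L^\infty(\Omega)}\le Ct^{-1/2}\|f\|_{L^\infty(\Omega)}$ for $0<t\le1$, see [10, Chapter 3].
- If $\Omega$ is mean convex, then $d=\operatorname{dist}(\cdot,\partial\Omega)$ satisfies $\Delta d\le0$ in $\Omega$ in the sense of distributions, see [8].

**Lemma 2.3**

*(i) The operator $k(t)$ has a symmetric kernel $k(t;\xi,\xi')$, which is continuous and strictly positive on $(0,\infty)\times\partial\Omega\times\partial\Omega$.*

*(ii) The number $C_\Omega=\sup_{t>0,\,\xi\in\partial\Omega}|h(t,\xi)-h_0(t)|$ is finite.*

*(iii) If $\Omega$ is mean convex, then $h\le h_0$.*

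**Proof:** (i) By elliptic regularity, $t\mapsto e^{-tA}$ is continuous from $(0,\infty)$ to $\mathcal L(X;C^2(\overline\Omega))$. Thus $(Ne^{-tA}u)(\xi)=\langle q_{t,\xi},u\rangle$, where $q_{t,\xi}\in X$ depends continuously on $(t,\xi)$. By the strong maximum principle and Hopf's lemma, this number is positive whenever $0\le u\ne0$. So $q_{t,\xi}>0$ a.e. Now

$$k(2t;\xi,\xi')=\langle A^{-1/2}q_{t,\xi},q_{t,\xi'}\rangle,\qquad A^{-1/2}=\pi^{-1/2}\int_0^\infty r^{-1/2}e^{-rA}\,dr,\tag{2.6}$$

and the claim follows.

(ii) Let $\psi(t,r)=\operatorname{erf}(r/(2\sqrt t))$. It satisfies $\psi_t=\psi_{rr}$ and $0\le\psi_r(t,r)\le\psi_r(t,0)=h_0(t)$. Choose $\tilde d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $d$ near $\partial\Omega$, and set $w=\psi(t,\tilde d)$. Then $w$ vanishes on $\partial\Omega$, $w(t)\to1$ in $X$ as $t\downarrow0$, and

$$f:=\partial_tw-\Delta w=(1-|\nabla\tilde d|^2)\psi_{rr}-\psi_r\Delta\tilde d.$$

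The first term vanishes near the boundary, so $\|f(t)\|_{L^\infty(\Omega)}\le Ct^{-1/2}$ for $t\le1$. Duhamel's formula gives, for $t\le1$,

$$|h_0(t)-h(t,\xi)|=\Big|\int_0^t(Ne^{-(t-s)A}f(s))(\xi)\,ds\Big|\le C\int_0^t\frac{ds}{\sqrt{s(t-s)}}=C\pi.$$

For $t\ge1$ we use $0\le h(t,\xi)\le h(1,\xi)$.

(iii) Now take $w=\psi(t,d)$, which belongs to $H_0^1(\Omega)$ for each $t>0$. Since $|\nabla d|=1$ a.e., every $0\le\zeta\in H_0^1(\Omega)$ satisfies

$$\int_\Omega(\partial_tw\,\zeta+\nabla w\cdot\nabla\zeta)=\int_\Omega\nabla d\cdot\nabla(\psi_r(t,d)\zeta)\ge0.$$

The choice $\zeta=(e^{-tA}1-w)^+$ shows that $e^{-tA}1\le w$. Both functions vanish on $\partial\Omega$, so their inward normal derivatives are ordered in the same way. ∎

## 3 The Best Constant

We write $g\asymp t^{-a}$ if $ct^{-a}\le g(t,\xi)\le Ct^{-a}$ a.e. on $(0,\tau)\times\partial\Omega$, for some $c,C>0$.

**Theorem 3.1** *There is $\tau^*=\tau^*(\Omega)\in(0,\infty]$ such that the following hold for $0<\tau<\infty$.*

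*(i) If $\tau\le\tau^*$, then $\mu(\tau)=1$, and $|\Gamma g|_Y<\|g\|_2$ for every nonzero $g\in H_\tau$.*

*(ii) If $\tau>\tau^*$, then $\mu(\tau)>1$ and the supremum in (2.3) is attained. Up to sign, every maximizer satisfies $g\asymp t^{-a}$ with $a=\frac1\pi\arcsin\frac1{\mu(\tau)}$.*

*(iii) If $g_j\rightharpoonup0$ in $H_\tau$, then $|\Gamma g_j|_Y\le\|g_j\|_2+o(1)$. There is such a sequence with $\|g_j\|_2=1$ and $|\Gamma g_j|_Y\to1$.*

*(iv) If $\Omega$ is mean convex, then $\tau^*=\infty$. For the annuli $\{\xi\in\mathbb R^2:\epsilon<|\xi|<1\}$, one has $\tau^*\to0$ as $\epsilon\to0$.*

The proof needs two lemmas and a corollary. For $0<b\le\frac12$ let $w_b(t,\xi)=t^{-b}$ on $(0,\tau)\times\partial\Omega$. The integral defining $Kw_b$ also converges for $b=\frac12$, although $w_{1/2}\notin H_\tau$.

**Lemma 3.2** *On $(0,\tau)\times\partial\Omega$ one has $Kw_{1/2}\le\sqrt\pi\,h$ and*

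$$\Big|Kw_b-\frac{t^{-b}}{\sin\pi b}+\frac1\pi\int_\tau^\infty\frac{s^{-b}}{t+s}\,ds\Big|\le2\sqrt\pi\,C_\Omega\,\tau^{\frac12-b}.\tag{3.1}$$

**Proof:** Since $\mathbf D1=1$, we have $k(t)1=NA^{-1/2}Ae^{-tA}1$. By (2.6),

$$k(t)1=-\pi^{-1/2}\int_0^\infty r^{-1/2}\,\partial_th(t+r)\,dr.\tag{3.2}$$

Tonelli's theorem then gives

$$Kw_b(t)=-\int_0^\infty\partial_th(t+r)\,W(r)\,dr,\qquad W(r)=\pi^{-1/2}\int_0^{\min(r,\tau)}\frac{s^{-b}\,ds}{\sqrt{r-s}}.\tag{3.3}$$

On $(0,\tau]$ we have $W(r)=c_br^{\frac12-b}$ with $c_b\le\sqrt\pi$. On $[\tau,\infty)$ the function $W$ decreases to $0$. For $b=\frac12$ it follows that $W\le\sqrt\pi$. Since $\partial_th\le0$, this proves the first claim.

If $h$ is replaced by $h_0$, the right side of (3.2) becomes $1/(\pi t)$. The first integral in (3.3) therefore becomes

$$\frac1\pi\int_0^\tau\frac{s^{-b}}{t+s}\,ds=\frac{t^{-b}}{\sin\pi b}-\frac1\pi\int_\tau^\infty\frac{s^{-b}}{t+s}\,ds.$$

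It remains to estimate the contribution of $h_1=h-h_0$. For $0<\theta<W(\tau)$, the set $\{W>\theta\}$ is an interval $(r_\theta,r'_\theta)$. Hence

$$-\int_0^\infty\partial_th_1(t+r)\,W(r)\,dr=\int_0^{W(\tau)}\big[h_1(t+r_\theta)-h_1(t+r'_\theta)\big]\,d\theta.$$

Its absolute value is at most $2C_\Omega W(\tau)$, which gives (3.1). ∎

Since the kernel of $K$ is symmetric and positive, Schur's test applies:

$$\langle Kg,g\rangle\le\int_0^\tau\!\!\int_{\partial\Omega}\frac{Kw_{1/2}}{w_{1/2}}\,g^2.\tag{3.4}$$

It is obtained by integrating $2g(t,\xi)g(s,\xi')\le\sqrt{t/s}\,g(t,\xi)^2+\sqrt{s/t}\,g(s,\xi')^2$ against the kernel.

**Corollary 3.3** *There is $\delta=\delta(\Omega)>0$ such that $|\Gamma g|_Y<\|g\|_2$ for all nonzero $g\in H_\delta$. Moreover, for every $\tau$ and $g\in H_\tau$,*

$$|\Gamma g|_Y\le\|g\|_2+C\|g\|_1,\tag{3.5}$$

*where $C$ depends only on $\Omega$.*

**Proof:** For $t<\tau$, (3.1) gives

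$$Kw_{1/2}\le t^{-1/2}-\frac1\pi\int_\tau^\infty\frac{s^{-1/2}}{\tau+s}\,ds+2\sqrt\pi\,C_\Omega=t^{-1/2}-\frac1{2\sqrt\tau}+2\sqrt\pi\,C_\Omega.$$

Take $\tau=\delta$ with $16\pi C_\Omega^2\delta<1$. Then $Kw_{1/2}<w_{1/2}$ everywhere, and (3.4) gives the strict inequality. For (3.5), split $g$ at time $\delta$ and apply (2.2) to the second part. ∎

**Lemma 3.4** *Let $0<\sigma\le1$ and $a=\frac1\pi\arcsin\sigma$. Suppose that $0\le g\in H_\tau$, $g\ne0$, and*

$$g=\sigma Kg+f,$$

*where $f$ is bounded and nonnegative. Then $\sigma<1$ and $g\asymp t^{-a}$.*

**Proof:** By Lemma 2.3-(i), $g$ is bounded on $(\eta,\tau)\times\partial\Omega$ for each $\eta>0$. It is also bounded below by a positive constant on $(0,\tau)\times\partial\Omega$. Indeed, $g$ does not vanish identically on some $(\eta_0,\tau)\times\partial\Omega$, and the kernel has a positive minimum for times in $[\eta_0,2\tau]$.

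Set $P=I-\sigma K$ and let $0<\eta<\min(\delta,\tau)$. For $u\in H_\tau$ we have the comparison principle

$$u\le0\text{ for }t>\eta\quad\text{and}\quad Pu\le0\text{ for }t<\eta\qquad\Longrightarrow\qquad u\le0.\tag{3.6}$$

In fact the hypotheses imply $u^+\in H_\delta$ and $u^+\le Ku^+$. Thus $\|u^+\|_2\le|\Gamma u^+|_Y$, and $u^+=0$ by Corollary 3.3.

By (3.1),

$$Pw_b=\Big(1-\frac{\sin\pi a}{\sin\pi b}\Big)t^{-b}+O(1),\tag{3.7}$$

uniformly in $(t,\xi)$ and in $b\in[a/2,a]$. The coefficient is negative for $b<a$ and vanishes for $b=a$.

For the lower bound, take $a/2<b<a$ and $\zeta=w_b+w_{a/2}\in H_\tau$. By (3.7) there is $\eta$, independent of $b$, such that $P\zeta\le0$ for $t<\eta$. There is then $M$, independent of $b$, such that $\zeta\le Mg$ for $t>\eta$. Since $Pg\ge0$, (3.6) gives $\zeta\le Mg$. Letting $b\uparrow a$, we find $t^{-a}\le Mg$. As $g$ is square integrable, $a<\frac12$ and $\sigma<1$.

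For the upper bound, take $\zeta=w_a-\frac12\tau^{-a/2}w_{a/2}\in H_\tau$, so that $\frac12t^{-a}\le\zeta\le t^{-a}$. By (3.7), $P\zeta\ge1$ for $t<\eta$ if $\eta$ is small. Choose $M\ge\sup f$ such that $g\le M\zeta$ for $t>\eta$. Then (3.6) gives $g\le M\zeta$. ∎

**Proof of Theorem 3.1:**

**Step I** We prove (iii). On functions supported in $[\delta,\tau]$, the operator $\Gamma$ is bounded into $X$ by (2.2), hence compact into $Y$. On $H_\delta$ its norm is at most $1$. This proves the first assertion. It also shows that $K$ is a compact perturbation of a self-adjoint operator of norm at most $1$.

As $b\uparrow\frac12$, the norms $\|w_b\|_2$ tend to infinity, while $w_b$ stays bounded away from $t=0$. So $g_b=w_b/\|w_b\|_2\rightharpoonup0$. By (3.1),

$$|\Gamma g_b|_Y^2=\langle Kg_b,g_b\rangle=\frac1{\sin\pi b}+O(\|w_b\|_2^{-1})\to1.$$

In particular $\mu(\tau)\ge1$ for every $\tau$.

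**Step II** We prove (i) and (ii). The function $\mu$ is nondecreasing and $\mu(\delta)=1$. Define $\tau^*=\sup\{\tau:\mu(\tau)=1\}$. If $\tau^*$ is finite, then $\mu(\tau^*)=1$, because $\bigcup_{\tau<\tau^*}H_\tau$ is dense in $H_{\tau^*}$. If $\tau>\tau^*$, then $\mu(\tau)>1$ lies above the essential spectrum of $K$, so it is an eigenvalue.

Now let $\tau$ be arbitrary and let $g$ be a maximizer in (2.3). Replacing $g$ by $g^++g^-$ adds $4\langle Kg^+,g^-\rangle$ to the quadratic form. By Lemma 2.3-(i), $g$ therefore has constant sign, say $g\ge0$. It solves $g=\mu(\tau)^{-1}Kg$. Lemma 3.4 shows that $\mu(\tau)>1$ and gives the behaviour stated in (ii). In particular there is no maximizer when $\tau\le\tau^*$.

**Step III** We prove (iv). If $\Omega$ is mean convex, Lemmas 3.2 and 2.3-(iii) give

$$Kw_{1/2}\le\sqrt\pi\,h\le\sqrt\pi\,h_0=w_{1/2}.$$

By (3.4), $\mu(\tau)\le1$ for every $\tau$.

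On the annulus, let $e=e(r)>0$ be the first normalized eigenfunction and $\lambda_1$ its eigenvalue. By domain monotonicity, $\lambda_1$ is bounded for $\epsilon\le\frac12$. Since $(re')'<0$, we have $e\le\epsilon e'(\epsilon)|\log\epsilon|$. Hence $1\le\pi\epsilon^2e'(\epsilon)^2\log^2\epsilon$, and

$$|Ne|^2\ge2\pi\epsilon\,e'(\epsilon)^2\ge\frac2{\epsilon\log^2\epsilon}.$$

By (2.4), $\mu(\tau)\ge\tau\exp(-2\lambda_1\tau)\lambda_1^{-1/2}|Ne|^2$. For each fixed $\tau$ this tends to infinity as $\epsilon\to0$. ∎

## 4 Existence

**Theorem 4.1** *Assume (2.1) and let $\phi$ be $1$–semiconvex. Then every $(t_0,x_0)\in[0,T)\times X$ has an optimal control, and*

$$\lim_{t\uparrow T}v(t,x_0)=\phi(x_0).$$

**Proof:** The convex continuous function $\phi+\frac12|\cdot|_Y^2$ has a subgradient at every point. So for each $y\in Y$ there is $p\in Y$ with

$$\phi(y+y')\ge\phi(y)+\langle p,y'\rangle_Y-\tfrac12|y'|_Y^2\qquad\forall y'\in Y.$$

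Together with Theorem 3.1-(iii), this shows that

$$g_j\rightharpoonup0\text{ in }H_T,\quad y_j\to y\text{ in }Y\quad\Longrightarrow\quad\liminf_j\Big[\tfrac12\|g_j\|_2^2+\phi(y_j+\Gamma g_j)\Big]\ge\phi(y).\tag{4.1}$$

A minimizing sequence $\gamma_j$ is bounded in $L^2$, so we may assume $\gamma_j\rightharpoonup\gamma$. Put $g_j=\hat\gamma_j-\hat\gamma$. Then

$$\|\gamma_j\|_2^2=\|\gamma\|_2^2+\|g_j\|_2^2+o(1).$$

By Proposition 2.2-(iii), the integrals of $\ell$ converge and $x_j(T)-\Gamma g_j\to x(T)$ in $Y$. Thus (4.1) gives $\liminf J(t_0,x_0;\gamma_j)\ge J(t_0,x_0;\gamma)$, and $\gamma$ is optimal.

The zero control shows that $\limsup_{t\uparrow T}v(t,x_0)\le\phi(x_0)$. Let $t_j\uparrow T$ and let $\gamma_j$ be optimal at $(t_j,x_0)$. The functions $\hat\gamma_j$ are bounded in $H_T$ and supported in $[0,T-t_j]$. So they tend to zero weakly in $H_T$ and strongly in $L^1$. Comparing with the zero control in Proposition 2.2-(i), we get $z_j(T)\to x_0$. Now (2.5), (4.1) and $\ell\ge0$ give $\liminf v(t_j,x_0)\ge\phi(x_0)$. ∎

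Property (4.1), and hence the theorem, persists if one adds to $\phi$ a terminal cost of the kind admitted in [5]. Such costs are sequentially weakly continuous on $Y$.

Our examples use the map

$$\Psi(y)=\frac{\sin|y|_Y}{|y|_Y}\,y,$$

which is the gradient of the analytic function $-\cos|y|_Y$. Its derivative acts as multiplication by $\cos|y|_Y$ along $y$ and by $\sin|y|_Y/|y|_Y$ on the orthogonal complement. So $\Psi$ is $1$–Lipschitz, and $\cos|y|_Y$ is $1$–semiconvex.

**Proposition 4.2** *Assume (2.1) with $F=0$.*

*(i) If $T-t_0\le\tau^*$, $\ell(t,\cdot)$ is convex and $\phi$ is $1$–semiconvex, then $J(t_0,x_0;\cdot)$ is strictly convex and has exactly one minimizer.*

*(ii) If $T-t_0>\tau^*$, there are at least two optimal controls for $\ell=0$, $\phi(y)=\cos|y|_Y$ and $x_0=0$.*

**Proof:** In case (i), $J$ is the sum of a convex function and of $\frac12(\|\gamma\|_2^2-|\Gamma\hat\gamma|_Y^2)$. This quadratic form is positive definite by Theorem 3.1-(i).

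In case (ii), let $g$ be a maximizer in (2.3) for $\tau=T-t_0$. The control with $\hat\gamma=sg$ costs $\frac12s^2+\cos(s\sqrt{\mu(\tau)})$. For small $s\ne0$ this is less than $1$, the cost of the zero control. So the optimal control given by Theorem 4.1 is nonzero, and its negative is optimal too. ∎

## 5 Nonexistence

Let $B_r=\{x\in X:|x|\le r\}$, a compact convex subset of $Y$. For $\kappa>1$ define

$$\varrho_r(y)=\operatorname{dist}_Y(y,B_r),\qquad\phi_r=\kappa\cos\varrho_r,\qquad m_\kappa=\min_{s\ge0}\big(\tfrac12s^2+\kappa\cos s\big).$$

Since $\kappa>1$, we have $m_\kappa<\kappa$.

Let $\Pi$ be the metric projection of $Y$ onto $B_r$. The function $\varrho_r^2$ has gradient $2(I-\Pi)$, and $I-\Pi$ is $1$–Lipschitz. Since $\cos\sqrt s$ is an entire function of $s$, the cost $\phi_r$ is Fréchet differentiable on $Y$, with

$$D\phi_r(y)=-\kappa\Psi(y-\Pi y).$$

This gradient is bounded and $\kappa$–Lipschitz. In particular $\phi_r$ satisfies (2.1)-(iii) and is $\kappa$–semiconvex.

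We denote by $J^0$ and $v^0$ the functional and the value function for the terminal cost $0$.

**Theorem 5.1** *Assume (2.1)-(i), (ii), and let $\kappa>1$ and $R>0$. There is $r_0\ge R$ such that the following holds for $\phi=\phi_r$ with $r\ge r_0$. For all $t_0\in[0,T)$ and $|x_0|\le R$,*

$$v(t_0,x_0)=v^0(t_0,x_0)+m_\kappa,$$

*and no control attains this value. Moreover, $\lim_{t\uparrow T}v(t,x_0)=m_\kappa<\kappa=\phi(x_0)$.*

**Proof:** We omit $(t_0,x_0)$ from the notation. Constants may depend on $\Omega,T,F,\ell,\kappa,R$, but not on $t_0$, $x_0$, $r$ or the level $M$ introduced below.

By Proposition 2.2-(ii), $v^0\le J^0(0)\le C_0$. Set $R_1^2=2(C_0+2\kappa)$. If $\|\gamma\|_2>R_1$, then

$$J(\gamma)>C_0+\kappa>v^0+m_\kappa.\tag{5.1}$$

**Step I** We show that, for large $r$, reaching distance $s$ from $B_r$ with $\|\gamma\|_2\le R_1$ raises $J^0$ by at least $s^2/2$ above its minimum. Let $\|\gamma\|_2\le R_1$ and $M\ge1$. Write $\gamma=\gamma^\flat+\gamma^\sharp$, where $\gamma^\flat(t)$ is the projection of $\gamma(t)$ onto the ball of radius $M$ in $U$. Then

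$$\tfrac12\|\gamma\|_2^2=\tfrac12\|\gamma^\flat\|_2^2+\tfrac12\|\gamma^\sharp\|_2^2+M\|\gamma^\sharp\|_1.\tag{5.2}$$

Let $x$ and $x^\flat$ be the states of $\gamma$ and $\gamma^\flat$. Since $\|\gamma^\flat\|_6\le M^{2/3}R_1^{1/3}$, Proposition 2.2 gives

$$\|x^\flat\|_\infty+|x^\flat(T)|\le C_1M^{2/3},\qquad\|x-x^\flat\|_1\le C\|\gamma^\sharp\|_1.$$

For all $u,u'\in X$ we have

$$\ell(t,u)\ge\ell(t,u')-C(1+|u'|)|u-u'|.$$

If $|u-u'|\le1+|u'|$, this follows from the Lipschitz condition in (2.1). Otherwise it follows from $\ell(t,u)\ge0$ and $\ell(t,u')\le C(1+|u'|)^2$. Therefore

$$\int_{t_0}^T\ell(t,x)\,dt\ge\int_{t_0}^T\ell(t,x^\flat)\,dt-CM^{2/3}\|\gamma^\sharp\|_1.\tag{5.3}$$

By (2.5), Proposition 2.2-(i) and (3.5),

$$|x(T)-x^\flat(T)|_Y\le\|\gamma^\sharp\|_2+C\|\gamma^\sharp\|_1.$$

Both norms on the right are bounded independently of $M$, so

$$\tfrac12|x(T)-x^\flat(T)|_Y^2\le\tfrac12\|\gamma^\sharp\|_2^2+C\|\gamma^\sharp\|_1.\tag{5.4}$$

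Combining (5.2), (5.3) and (5.4), we obtain

$$J^0(\gamma)\ge J^0(\gamma^\flat)+\tfrac12|x(T)-x^\flat(T)|_Y^2+(M-C_2M^{2/3})\|\gamma^\sharp\|_1.$$

Fix $M$ with $M-C_2M^{2/3}\ge1$, and put $r_0=\max(R,C_1M^{2/3})$. For $r\ge r_0$ we have $x^\flat(T)\in B_r$, and hence

$$J^0(\gamma)\ge v^0+\tfrac12\varrho_r(x(T))^2+\|\gamma^\sharp\|_1.\tag{5.5}$$

**Step II** Every control satisfies $J(\gamma)>v^0+m_\kappa$. By (5.1) we may assume $\|\gamma\|_2\le R_1$. With $s=\varrho_r(x(T))$, inequality (5.5) gives

$$J(\gamma)\ge v^0+\big(\tfrac12s^2+\kappa\cos s\big)+\|\gamma^\sharp\|_1.$$

If $\gamma^\sharp\ne0$, the claim follows. If $\gamma^\sharp=0$, then $x(T)=x^\flat(T)\in B_r$. So $s=0$, and the bracket equals $\kappa>m_\kappa$.

**Step III** The value $v^0+m_\kappa$ can be approached. By Theorem 4.1, $J^0$ has a minimizer $\gamma^0$. It satisfies $\|\gamma^0\|_2\le R_1$, so its final state $y^0$ lies in $B_r$ by (5.5).

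Let $s$ realize the minimum $m_\kappa$. Take $g_j\in H_{T-t_0}$ as in the second assertion of Theorem 3.1-(iii), and set

$$\gamma_j(t)=\gamma^0(t)+s\,g_j(T-t).$$

By Proposition 2.2-(iii), $J^0(\gamma_j)\to v^0+\frac12s^2$ and $x_j(T)=y^0+y_j$, where $y_j\rightharpoonup0$ in $Y$ and $|y_j|_Y\to s$. Since $B_r$ is compact in $Y$,

$$|x_j(T)-u|_Y^2=|y^0-u|_Y^2+s^2+o(1)\qquad\text{uniformly for }u\in B_r.$$

Thus $\varrho_r(x_j(T))\to s$ and $J(\gamma_j)\to v^0+m_\kappa$.

The last assertion of the theorem follows from $0\le v^0(t,x_0)\le C(T-t)$. ∎

**Remark 5.2** Take $F=\ell=0$ and $|x_0|<R$. Then $v\equiv m_\kappa$ on $[0,T)\times B_R$. The free trajectory, with control $0$ and co-state $p\equiv0$, satisfies the maximum principle and the terminal condition $p(T)=D\phi(x(T))$. It also satisfies $p(t)=D_xv(t,x(t))$ at all times. Yet no trajectory is optimal. So the conclusion of [5, Theorem 4.1], that each limit of gradients of $v$ is the initial co-state of an optimal trajectory, fails at the endpoint.

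**Remark 5.3** Beyond the endpoint no positive threshold remains. Let $0\le\alpha<\frac14$. On functions vanishing near $0$, the operator $\Gamma$ is unbounded for the norm $|A^{-\alpha}\cdot|$. Otherwise it would be compact into $Y$, contrary to Theorem 3.1-(iii). For $F=\ell=0$ and $x_0=0$ there are thus controls of arbitrarily small norm with $|A^{-\alpha}x(T)|=\pi$. For any $\kappa>0$, the cost $\kappa\cos|A^{-\alpha}y|$ then gives the infimum $-\kappa$ over the controls for which it is defined. This infimum is not attained.

**Remark 5.4** The abstract equation in [5] has the control term $A^\beta B\gamma$, with $B\in\mathcal L(U;D(A^\rho))$ for some $\rho>0$. Remark 2.1-(iv) there states that the results persist for $B\in\mathcal L(U;X)$. The existence of optimal controls does not.

Take $U=X$, $B=I$, $F=\ell=0$ and $x_0=0$, and let $\Lambda\gamma=\sqrt2A^{\frac12-\beta}x(T)$. Then $\Lambda\Lambda^*=I-e^{-2(T-t_0)A}$, so $\Lambda$ has norm $1$ and does not attain it. For $\kappa>1$, the admissible cost $\phi(y)=\kappa\cos(\sqrt2|A^{\frac12-\beta}y|)$ gives

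$$J(\gamma)=\tfrac12\|\gamma\|_2^2+\kappa\cos|\Lambda\gamma|.$$

The infimum is $m_\kappa$, and every control costs strictly more.

## 6 Blow-up Rates

We first extend (1.3) to the endpoint, with $\varepsilon=0$.

**Proposition 6.1** *Assume (2.1). For every $R>0$ there is $C$ such that any optimal control $\bar\gamma$ at a point $(t_0,x_0)$ with $|x_0|\le R$ satisfies*

$$|\bar\gamma(t)|\le C(T-t)^{-1/2}\quad\text{a.e.}$$

**Proof:** Comparison with the zero control gives $\|\bar\gamma\|_2\le C$. Let $\bar x$ be the optimal state. For a measurable set $S\subset\{t:\bar\gamma(t)\ne0\}$ and $0<\theta<1$, put $\gamma_\theta=\bar\gamma-\theta\chi_S\,\bar\gamma/|\bar\gamma|$. By Proposition 2.2-(i) and (2.2),

$$|x_\theta(s)-\bar x(s)|\le C\theta\int_{S\cap(t_0,s)}\frac{dt}{(s-t)^{3/4}},\qquad|x_\theta(T)-\bar x(T)|_Y\le C\theta\int_S\frac{dt}{(T-t)^{1/2}}.$$

Insert these bounds in $J(\bar\gamma)\le J(\gamma_\theta)$, divide by $\theta$ and let $\theta\to0$. Since $S$ is arbitrary, we obtain a.e.

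$$|\bar\gamma(t)|\le C(T-t)^{-1/2}+CQ(t),\qquad Q(t)=\int_t^T\frac{1+|\bar x(s)|}{(s-t)^{3/4}}\,ds.\tag{6.1}$$

Proposition 2.2 also gives

$$|\bar x(s)|\le C+C\int_{t_0}^s(s-t)^{-3/4}|\bar\gamma(t)|\,dt.\tag{6.2}$$

Young's inequality with $t^{-3/4}\in L^{6/5}(0,T)$ yields first $\|\bar x\|_3\le C$ and then $\|Q\|_6\le C$. Substituting (6.1) into (6.2), we find $|\bar x(s)|\le C(T-s)^{-1/4}$. Hence $Q\le C$, and (6.1) gives the result. ∎

The next theorem shows that the exponent $\frac12$ cannot be lowered, even for one fixed, bounded, analytic terminal cost for which $J$ is strictly convex.

**Theorem 6.2** *Let $F=\ell=0$, $\phi(y)=\cos|y|_Y$ and $\tau=T-t_0\le\tau^*$. Fix $u\in X$ with $u\ge0$ and $u\ne0$. For every $a\in(0,\frac12)$ there is a number $c_a$, with $0<c_a<\pi/|e^{-\tau A}u|_Y$, such that the unique optimal control at $(t_0,c_au)$ satisfies*

$$c\,(T-t)^{-a}\le\bar\gamma(t,\xi)\le C\,(T-t)^{-a}\qquad\text{a.e. on }(t_0,T)\times\partial\Omega,$$

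*for some $c,C>0$. Moreover, $c_a\to0$ as $a\uparrow\frac12$.*

**Proof:** Put $\sigma=\sin\pi a\in(0,1)$, and let $s\in(0,\pi)$ solve $(\sin s)/s=\sigma$. Since $\mu(\tau)=1$, we may define

$$y_u=e^{-\tau A}u,\qquad y=(I-\sigma\Gamma\Gamma^*)^{-1}y_u,\qquad g=\sigma\Gamma^*y.$$

Then $|y|_Y\ge|y_u|_Y>0$ and

$$y=y_u+\Gamma g,\qquad g=\sigma Kg+f,\qquad f(t)=\sigma Ne^{-(t+\tau)A}A^{-1/2}u.$$

The function $f$ is bounded and strictly positive, by the proof of Lemma 2.3-(i). The Neumann series for $(I-\sigma K)^{-1}$ shows that $g\ge f$. By Lemma 3.4, $g\asymp t^{-a}$.

Set $c_a=s/|y|_Y$. The control with $\hat\gamma=c_ag$ steers $c_au$ to $c_ay$, whose norm in $Y$ is $s$. The gradient of $J$ with respect to $\hat\gamma$ at this control is

$$c_ag-\Gamma^*\Psi(c_ay)=c_a(g-\sigma\Gamma^*y)=0.$$

By Proposition 4.2-(i), this control is the unique minimizer. Finally, $c_a\le s/|y_u|_Y$, and $s\to0$ as $a\uparrow\frac12$. ∎
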